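# The p-next center problem: Tight approximation factors in the plane and in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $p$-next center problem, $p$ centers are opened so as to minimize the longest trip from a user to a closest center and from there to the nearest other center. The problem is known to be NP-hard. This paper determines how well it can be approximated in polynomial time. Unless P = NP, the best possible factor is exactly 2 in the Euclidean plane and exactly 3 for symmetric distances satisfying the triangle inequality. Without symmetry it is $\Theta(\log^* n)$ for $n$ sites, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.

The planar algorithm, whose running time is a polynomial of high degree, couples dynamic programs on overlapping strips through a linear program and rounds it without opening any extra center. We also show that, if distances are symmetric and the second leg of the trip is weighted by a failure probability $0<q\le 1/5$, the best possible factor is $2+4q$ unless P = NP.

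**Keywords:** Discrete Location, $p$-center, Approximation Algorithms, Hardness of Approximation.

## 1 Introduction: Worst-case guarantees when centers can fail

The $p$-center problem (pCP) asks for $p$ centers that keep every user as close as possible to some center. With symmetric distances satisfying the triangle inequality it can be approximated within a factor 2, and no smaller factor is possible unless P = NP [9, 11].

Albareda-Sambola, Hinojosa, Marín and Puerto [1] introduced the $p$-next center problem (pNCP) for emergency systems in which a failure is only discovered on arrival. A user goes to a closest center, her *reference center*, and continues to the center nearest to that one, her *backup center*. They proved that pNCP is NP-hard [1, Proposition 2.1], by giving a close twin to each point of a planar pCP instance, and they developed integer programming formulations. Later work has concentrated on metaheuristics [17, 18, 20, 22]; a recent review can be found in [7]. We know of no worst-case analysis in this literature.

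Some bounds do follow from neighboring problems. The twin construction of [1] transfers the lower bound 2 from pCP to pNCP with symmetric distances. In the plane, the classical lower bound for pCP is the factor 1.822 of Feder and Greene [6]. On the algorithmic side, Khuller, Pless and Sussmann [13] give a 2-approximation for minimizing the largest distance from a site to its second closest center, and this yields a 4-approximation for symmetric pNCP. Kumar and Raichel [15] treat the same fault-tolerant objective by solving pCP with fewer centers and adding their nearest neighbors.

In this paper we replace NP-hardness by matching upper and lower bounds. The factor is 2 in the plane, the setting of the reduction in [1], and 3 for general symmetric distances. Symmetry is not assumed in [1], and without it the factor is $\Theta(\log^* n)$. The lower bounds hold under the complexity assumptions given in Theorem 2.1.

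The main difficulty lies in the planar algorithm. It needs a total dominating set of a unit disk graph whose size is at most twice the domination number. Such a set always exists, but the natural way to build it starts from a minimum dominating set, which is NP-hard to find. The shifting technique [2, 10, 12] loses a factor $1+\varepsilon$ in size, and this is not acceptable when exactly $p$ centers are available. We keep the strips of that technique, but make the solutions on neighboring strips agree on average. The centers lost and saved when they are merged then cancel exactly.

The paper is organized as follows. Section 2 gives the notation and the main theorem. Sections 3 and 4 contain the algorithm and the lower bound for the plane. Sections 5 and 6 deal with symmetric and asymmetric distances. Section 7 studies the extension with failure probabilities proposed in [1], and Section 8 concludes.

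## 2 Problem definition, notation and main result

Let $A=\{1,\dots,n\}$ be a set of sites, each of them both a user and a candidate center, and let $2\le p\le n$. Distances satisfy $d_{ii}=0$, $d_{ij}>0$ for $i\ne j$, and $d_{ij}\le d_{ik}+d_{kj}$. Write $d(i,Q)=\min_{j\in Q}d_{ij}$. For a set $Q$ of at least two centers, the *backup distance* of $j\in Q$ is $\beta_Q(j)=d(j,Q\setminus\{j\})$. Following [1], ties between reference centers are resolved in favor of the user, so that

$$\operatorname{cost}_Q(i)=d(i,Q)+\min\{\beta_Q(j): j\in Q,\ d_{ij}=d(i,Q)\},\qquad f(Q)=\max_{i\in A}\operatorname{cost}_Q(i).$$

The problem is to find $z^*=\min\{f(Q):Q\subseteq A,\ |Q|=p\}$. A *$\rho$-approximation* is a deterministic polynomial-time algorithm that returns exactly $p$ centers with $f(Q)\le\rho z^*$.

An instance is *symmetric* if $d_{ij}=d_{ji}$ for all $i,j$. It is *planar* if the sites are points of $\mathbb Q^2$, given by their coordinates, and distances are Euclidean. In all other cases distances are rational numbers given in the input.

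Some care is needed to reach exactly $p$ centers, because an additional center can make a solution worse.

**Example 2.1** *Let sites $1,2,3,4$ be the points $(0,0)$, $(-1,0)$, $(10,0)$, $(8,6)$. Then $f(\{1,2\})=11$. If site 4 is also opened, it becomes the reference center of site 3, whose cost rises to $\sqrt{40}+10>16$.*

Our main result is the following.

**Theorem 2.1** *Let $\varepsilon>0$ be fixed.*

*(a) On planar instances, pNCP has a 2-approximation, and it has no $(2-\varepsilon)$-approximation unless P = NP.*

*(b) On symmetric instances, pNCP has a 3-approximation, and it has no $(3-\varepsilon)$-approximation unless P = NP.*

*(c) On general instances, pNCP has an $O(\log^* n)$-approximation, and it has no $o(\log^* n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.*

For a symmetric instance and $t>0$, let $G_t$ be the graph on $A$ in which $i\neq j$ are adjacent when $d_{ij}\le t$. Let $N(i)$ be the set of neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. A set $D$ *dominates* $i$ if it meets $N[i]$, and $\gamma(G_t)$ is the smallest size of a set dominating every site. A set is *total dominating* if it meets $N(i)$ for every site $i$.

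**Lemma 2.1** *Consider a symmetric instance with optimal solution $Q^*$, and let $t^*$ be the largest distance $d_{ij}$ not exceeding $z^*$.*

*(i) In $G_{t^*}$, every set $N[i]$ contains two centers of $Q^*$. In particular, no site is isolated.*

*(ii) $2\gamma(G_{t^*})\le p$.*

*(iii) If $T$ is total dominating in $G_t$, then $f(Q)\le 2t$ for every $Q\supseteq T$.*

**Proof:** The reference and backup centers of $i$ are both within distance $z^*$ of $i$, by the triangle inequality. This gives (i).

For (ii), take a minimum spanning tree on $Q^*$. Each center $j$ is adjacent in the tree to one of its nearest centers. Otherwise, the first edge of the tree path from $j$ to a nearest center $k$ could be replaced by the shorter edge $jk$. Use such a neighbor as the backup of $j$, and color the tree properly with two colors. The reference and backup centers of any site then have different colors. Hence each color class dominates every site, and one of them has at most $p/2$ elements.

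In (iii), both legs of every trip have length at most $t$. Q.E.D.

## 3 A 2-approximation in the plane

In view of Lemma 2.1, the essential step is the following.

**Proposition 3.1** *Let a planar instance and $t>0$ be given, with $t^2$ rational and no isolated site in $G_t$. A total dominating set of $G_t$ with at most $2\gamma(G_t)$ elements can be computed in deterministic polynomial time.*

### 3.1 Strips

Connected components can be treated separately, so assume that $G_t$ is connected. Translate the points so that the smallest value of each coordinate is 0. The site at $(\xi,\zeta)$ is in *column* $\lfloor \xi/t\rfloor$ and *row* $\lfloor\zeta/t\rfloor$. These are integers between 0 and $n-1$, and they can be found by comparing squares of numbers. The rows of adjacent sites differ by at most one, and so do their columns.

For $h=-1,\dots,n$, define the following sets of sites, some of which may be empty:

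- the *core* $K_h$, formed by rows $4h$ and $4h+1$;
- the *overlap* $M_h$, formed by rows $4h+2$ and $4h+3$;
- the *strip* $U_h$, formed by rows $4h-2,\dots,4h+3$, that is, by $K_h$ and the two overlaps next to it;
- the *extended strip* $V_h$, formed by rows $4h-3,\dots,4h+4$, which contains $N[i]$ for every $i\in U_h$.

Let $K$ be the union of the cores and $M$ the union of the overlaps. Each site $i$ lies in exactly two extended strips, with indices

$$(\sigma(i),\tau(i))=\begin{cases}(h,h-1)&\text{if $i$ is in row }4h,\\ (h,h+1)&\text{if $i$ is in row }4h+1,\ 4h+2\text{ or }4h+3.\end{cases}$$

For $i\in K$ put $B(i)=N(i)\cap M$. The definitions give

$$i\in U_{\sigma(i)}\cap U_{\tau(i)}\quad(i\in M),\qquad B(i)\subseteq U_{\sigma(i)}\cap U_{\tau(i)}\quad (i\in K).\tag{1}$$

For a set $D$ of sites we use two binary indicators:

- $a_i(D)=1$ if and only if $i\in D$, for $i\in A$;
- $b_i(D)=1$ if and only if $D\cap B(i)\neq\emptyset$, for $i\in K$.

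A set $D\subseteq V_h$ is *$h$-admissible* if it dominates every site of $U_h$ and has at most 288 sites in each column.

**Lemma 3.1** *If $D^*$ is a minimum dominating set, then $D^*\cap V_h$ is $h$-admissible for every $h$.*

**Proof:** The set $D^*\cap V_h$ clearly dominates $U_h$. Call the intersection of a row and a column a cell. The sites of $D^*$ in one cell only dominate sites in the surrounding block of $3\times3$ cells. This block splits into 36 squares of side $t/2$, and one site from each nonempty square dominates the whole block. By minimality, $D^*$ has at most 36 sites in each cell. Since $V_h$ has eight rows, the bound $8\cdot36=288$ follows. Q.E.D.

### 3.2 Merging the solutions of the strips

**Lemma 3.2** *Given an $h$-admissible set $D_h$ for every $h$, one can build in polynomial time a total dominating set of size at most*

$$\Phi=\sum_{i\in M}\Big(a_i(D_{\sigma(i)})+a_i(D_{\tau(i)})\Big)+\sum_{i\in K}\Big(a_i(D_{\sigma(i)})\big(2-b_i(D_{\tau(i)})\big)+a_i(D_{\tau(i)})\,b_i(D_{\sigma(i)})\Big).\tag{2}$$

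**Proof:** Let $T$ consist of all sites selected by the following rules.

1. If $i\in M$ belongs to $D_{\sigma(i)}$ or to $D_{\tau(i)}$, select $i$. If it belongs to both, also select a neighbor of $i$.
2. If $i\in K$ belongs to $D_{\sigma(i)}$, select $i$. If $b_i(D_{\tau(i)})=0$, also select a neighbor of $i$.
3. If $i\in K$ belongs to $D_{\tau(i)}$ and $b_i(D_{\sigma(i)})=1$, select $i$.

The number of selections is $\Phi$, so $|T|\le\Phi$. Rules 1 and 2 give

$$D_h\cap U_h\subseteq T\quad\text{for every }h.\tag{3}$$

Every site $i$ lies in one of the rows $4h-1,\dots,4h+2$ for some $h$, and then $N[i]\subseteq U_h$. As $D_h$ dominates $i$, (3) shows that $T$ dominates $i$. It remains to show that each site of $T$ has a neighbor in $T$. This is clear for two sites selected together.

Suppose that $i$ is selected alone by rule 2 or by rule 3. Then $B(i)$ meets $D_{\tau(i)}$ or $D_{\sigma(i)}$, respectively. By (1) and (3), $i$ has a neighbor in $T$.

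Suppose finally that $i\in M$ is selected alone by rule 1. Then $i\in D_h\setminus D_{h'}$, where $\{h,h'\}=\{\sigma(i),\tau(i)\}$. Since $i\in U_{h'}$, it has a neighbor $j\in D_{h'}$. If $j\in U_{h'}$, then $j\in T$ by (3). Otherwise $j$ lies in the row of $K_h$ that borders the overlap containing $i$. In that case $\sigma(j)=h$, $\tau(j)=h'$ and $i\in B(j)\cap D_h$, so rule 3 selects $j$. Q.E.D.

The two products in (2) have opposite signs, and each is obtained from the other by exchanging the two strips. They will cancel in expectation.

### 3.3 A linear program and its rounding

For each $h$ we build an acyclic network $\mathcal N_h$ with stages $k=0,\dots,n-1$. A node of stage $k$ is a triple $(P_1,P_2,P_3)$ of subsets of $V_h$ such that:

- $P_1,P_2,P_3$ lie in columns $k-1,k,k+1$, respectively, and each has at most 288 elements;
- their union dominates the sites of $U_h$ in column $k$.

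Arcs go from $(P_1,P_2,P_3)$ at stage $k$ to the nodes $(P_2,P_3,P_4)$ at stage $k+1$. A source precedes stage 0 and a sink follows stage $n-1$. The network has polynomial size, and its source–sink paths correspond bijectively to the $h$-admissible sets.

If $i$ is in column $k$, the values $a_i(D)$ and $b_i(D)$ are determined by the node that the path of $D$ visits at stage $k$. For a flow $x^h$ in $\mathcal N_h$, let $a_i(x^h)$ be the total flow through the nodes of stage $k$ at which $a_i=1$. Define $b_i(x^h)$ in the same way. Both are linear functions of $x^h$. Consider the linear program

$$\begin{aligned}
\text{(LP)}\qquad\min\quad&\sum_{i\in A}a_i(x^{\sigma(i)})\\
\text{s.t.}\quad&x^h\text{ is a nonnegative unit source–sink flow in }\mathcal N_h&&h=-1,\dots,n,&&(4)\\
&a_i(x^{\sigma(i)})=a_i(x^{\tau(i)})&&i\in A,&&(5)\\
&b_i(x^{\sigma(i)})=b_i(x^{\tau(i)})&&i\in K.&&(6)
\end{aligned}$$

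Constraints (5) say that the two strips concerned with a site use it equally often. Constraints (6) say that they dominate a core site from the overlap equally often.

**Proof of Proposition 3.1:** Let $D^*$ be a minimum dominating set. By Lemma 3.1, we may send one unit of flow along the path of $D^*\cap V_h$ in each network. Constraints (5) hold because $i\in V_{\sigma(i)}\cap V_{\tau(i)}$, and constraints (6) hold by (1). The objective value is $|D^*|$. Thus (LP) is feasible, with optimum at most $\gamma(G_t)$.

Solve (LP), and let $\bar a_i$ and $\bar b_i$ be the common values in (5) and (6). Decompose each $x^h$ into a convex combination of polynomially many paths. Draw one path in each network according to these weights, independently for different $h$, and let $D_h$ be the corresponding set. For $h\in\{\sigma(i),\tau(i)\}$, the indicator $a_i(D_h)$ has expectation $\bar a_i$ and, if $i\in K$, $b_i(D_h)$ has expectation $\bar b_i$. Every product in (2) involves two different strips, so independence gives

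$$\mathbb E[\Phi]=\sum_{i\in M}2\bar a_i+\sum_{i\in K}\big(\bar a_i(2-\bar b_i)+\bar a_i\bar b_i\big)=2\sum_{i\in A}\bar a_i\le2\gamma(G_t).$$

To remove the randomness, fix the sets $D_h$ one at a time. At each step choose the path of the decomposition that minimizes the conditional expectation of $\Phi$. This expectation is computed from (2) by replacing the indicators of the unfixed strips with their means, and it never increases. At the end $\Phi\le2\gamma(G_t)$, and Lemma 3.2 gives the required set. Q.E.D.

**Proposition 3.2** *pNCP has a 2-approximation on planar instances.*

**Proof:** Apply Proposition 3.1 to every positive distance $t=d_{ij}$ for which $G_t$ has no isolated site. Take the smallest $t$ for which the returned set $T$ has at most $p$ elements. By Lemma 2.1(i) and (ii), such a value exists and $t\le t^*\le z^*$. Complete $T$ arbitrarily to $p$ centers. By Lemma 2.1(iii), the cost is at most $2z^*$. Q.E.D.

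Two comments are in order.

- Representing a dynamic program by flows is a standard device; see [3] for recent work on rounding such representations. The ingredient specific to this problem is the merging rule, together with constraints (6), which make its cost exactly twice the value of (LP) in expectation.
- The degree of the polynomial running time is very large. Proposition 3.2 identifies the best possible factor, and is not meant as a practical method.

## 4 A matching lower bound in the plane

We use two known facts. Vertex cover is NP-hard on planar graphs of maximum degree 3 [8]. Such a graph can be drawn, in polynomial time and in a grid of polynomial size, with its vertices at integer points and its edges as grid paths that meet only at common ends [21]. Vertex cover on these graphs is also the starting point in [6], and the use of twin sites comes from [1].

**Proposition 4.1** *Unless P = NP, pNCP has no $(2-\varepsilon)$-approximation on planar instances, for any fixed $\varepsilon>0$.*

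**Proof:** Take such a drawing and magnify it by 40, so that each edge becomes a chain of segments of length 40. Cut the first segment of each chain into five *pieces* of length 8, and every other segment into two pieces of length 20. Let $H=(W,E)$ be the graph whose edges are the pieces and whose nodes are their ends.

Each original edge has become a path with an odd number of edges. Inserting two nodes into an edge increases the minimum size of a vertex cover by exactly one. Hence it is NP-hard to decide whether $H$ has a vertex cover of a given size $\kappa\le|W|$. Each piece $e$ has length $3m_e+2$, with $m_e\in\{2,6\}$.

*The instance.* At each node $v$ choose an axis-parallel unit vector $u_v$ whose direction is not used by a piece at $v$. This is possible because degrees are at most 3. The following integer points are called *positions*:

- for each node $v$, the points $v$, $v+u_v$ and $v+2u_v$, the last one being the *tip* of $v$;
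- for each piece $e$, its interior integer points $s_1,\dots,s_{3m_e+1}$, in order along $e$.

Two positions are *consecutive* if they follow one another along a piece (ends included) or along $v,v+u_v,v+2u_v$. Tips and positions consecutive to a node are *single*. All other positions, including the nodes, are *double*.

The pieces lie on the lines of the magnified grid, and nodes are at least 8 apart. Therefore the only distinct, nonconsecutive positions that differ by at most 1 in both coordinates are pairs $v+u$, $v+u'$, where $v$ is a node and $u,u'$ are perpendicular unit vectors. In particular:

(∗) *A double position or a tip is at distance at least 2 from every other position that is not consecutive to it.*

Fix a rational $0<\eta\le1/10$. A single position $x$ holds one site, at $x$. A double position $x$ holds two sites, at $x$ and $x+(\eta,0)$. Set

$$p=3|W|+2\sum_{e\in E}m_e+\kappa .$$

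Given a solution, call a position *full* if it holds two centers and *empty* if it holds none.

*A cover of size $\kappa$ gives $z^*\le1+\eta$.* Let $C$ be such a cover. For each node $v$ open the sites at $v$, $v+u_v$ and $v+2u_v$, and open the second site of $v$ if $v\in C$. On each piece $e$, number the positions starting from an end in $C$, and open both sites of $s_3,s_6,\dots,s_{3m_e}$. This makes $p$ centers, all with backup distance at most 1. The second site of a node outside $C$ has cost at most $\eta+1$.

Any other site $i$ that is not a center lies at an empty interior position of a piece, consecutive to a full position. So $i$ is at distance 1 from a center of that full position. The centers outside full positions are at integer points of the form $v$, $v+u_v$ or $v+2u_v$, and they are all at distance at least 1 from $i$. This is clear if $i$ is at an integer point, and follows from (∗) otherwise. Thus one of the closest centers to $i$ lies in a full position, and the cost of $i$ is at most $1+\eta$.

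*A solution with $f(Q)<2-2\eta$ gives a cover of size at most $\kappa$.* Sites at different positions are at least $1-\eta$ apart. Hence a site at an empty position has a reference center with backup distance less than $1-\eta$, and this center must lie in a full position. Full positions are double, and sites at positions separated as in (∗) are at least $2-\eta$ apart. We conclude that *every empty position is consecutive to a full one*.

No node is empty, since all positions consecutive to it are single. The tip of $v$ has two distinct centers at distance less than $2-2\eta$, and by (∗) they are the sites at $v+u_v$ and $v+2u_v$. If $C$ is the set of full nodes, the positions $v,v+u_v,v+2u_v$ therefore hold $3|W|+|C|$ centers in total.

Consider a piece $e$ with $x$ full interior positions and $y$ interior positions holding exactly one center. Each of $s_2,\dots,s_{3m_e}$ is nonempty or consecutive to a full interior position of $e$, so $3x+y\ge3m_e-1$. If neither end of $e$ is in $C$, the same applies to $s_1$ and $s_{3m_e+1}$, so $3x+y\ge3m_e+1$. The number of centers in the interior of $e$ is the integer $2x+y\ge\frac23(3x+y)$. It is thus always at least $2m_e$, and at least $2m_e+1$ if $C$ does not cover $e$.

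Comparing with $p$, the sum of $|C|$ and the number of uncovered pieces is at most $\kappa$. Adding one end of each uncovered piece to $C$ gives the required cover.

For $\eta\le\varepsilon/4$ we have $(2-\varepsilon)(1+\eta)<2-2\eta$, so a $(2-\varepsilon)$-approximation would decide whether $H$ has a cover of size $\kappa$. Q.E.D.

Propositions 3.2 and 4.1 prove Theorem 2.1(a). Their geometric arguments use only that the norm lies between the $\ell_\infty$ and $\ell_1$ norms. The factor 2 is therefore also tight for these two norms in the plane.

## 5 Symmetric distances

The algorithm combines the threshold method of Hochbaum and Shmoys [11] with the addition of neighbors used in [13, 15]. The remaining centers are placed so as to avoid the effect seen in Example 2.1.

**Proposition 5.1** *pNCP has a 3-approximation on symmetric instances.*

**Proof:** For each positive distance $t$ such that $G_t$ has no isolated site, choose greedily a maximal set $S_t$ of sites whose sets $N[i]$ are pairwise disjoint. By Lemma 2.1(i), $2|S_{t^*}|\le p$. Let $t\le t^*$ be the smallest value with $2|S_t|\le p$.

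Open each site of $S_t$ and one of its neighbors. By maximality, every site is at most two edges away from $S_t$. In particular, every component of $G_t$ contains a center. As long as fewer than $p$ centers are open, some closed site is therefore adjacent to a center, and we open it.

At the end, every site is within $2t$ of a center and every backup distance is at most $t$. The cost is at most $3t\le3z^*$. Q.E.D.

For the lower bound we use set cover. Its input is a family $\mathcal F$ of sets whose union is $U$, and an integer $1\le k\le|\mathcal F|$. For every constant $C\ge1$, it is NP-hard to distinguish instances having a cover by $k$ sets from instances having no cover by at most $Ck$ sets [5]. The same task is W[2]-hard with parameter $k$ [16].

**Proposition 5.2** *Fix $\varepsilon>0$ and $\mu\ge1$. Unless P = NP, no polynomial-time algorithm finds, for every symmetric instance, a set $Q$ with $2\le|Q|\le\mu p$ and $f(Q)\le(3-\varepsilon)z^*$. Unless FPT = W[2], no algorithm does so in time $g(p)$ times a polynomial in the input size, for any computable function $g$.*

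**Proof:** Take $C=4\mu$ and a rational $0<\eta\le\min\{1/10,\varepsilon/4\}$. Create one site for each element of $U$ and two twin sites for each set of $\mathcal F$, with the following symmetric distances:

- twins are at distance $\eta$, and sites of different sets are at distance 1;
- an element is at distance 1 from the sites of the sets containing it, and at distance 2 from the sites of the other sets and from the other elements.

Add a site $c$ at distance $2-\eta$ from all these sites. Add a site $c'$ at distance 1 from $c$ and $3-\eta$ from all other sites. Set $p=2k+2$.

The triangle inequality holds. Without $c'$ and with one site per set, all positive distances lie in $[1,2]$. Twins have the same distances to all other sites, and $c'$ is attached to $c$ by a pendant edge.

If $k$ sets cover $U$, open their $2k$ sites together with $c$ and $c'$. These last two sites have cost 1. Every other site is within distance 1 of an open pair of twins, and farther from $c$ and $c'$. Hence $z^*\le1+\eta$.

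Suppose that no $4\mu k$ sets cover $U$, and let $2\le|Q|\le\mu p\le4\mu k$. Take the sets having a site in $Q$, and one set containing each element in $Q$. Some element $u$ is left uncovered. Every center other than $c$ is then at distance at least 2 from $u$. There are two cases.

- If $c\in Q$, then $c$ is the only closest center to $u$, and $\beta_Q(c)\ge1$. The cost of $u$ is at least $3-\eta$.
- If $c\notin Q$, the trip of $c'$ visits a center other than $c$ and $c'$. Its length is at least $3-\eta$.

Since $(3-\varepsilon)(1+\eta)<3-\eta$, an algorithm as in the statement would distinguish the two kinds of set cover instances. The reduction is polynomial and $p$ depends only on $k$, so both claims follow. Q.E.D.

Taking $\mu=1$ completes the proof of Theorem 2.1(b). We add two remarks.

- The factor 3 is also the threshold for pCP with center costs [4]. The reason here is different: the site $c$ can hardly be left closed, and the closest assignment rule sends to it any user who is poorly covered.
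- In the plane, the proof of Proposition 4.1 depends on the exact number of centers. For symmetric distances, neither a constant factor more centers nor arbitrary running time in $p$ improves the factor 3, under the assumptions of Proposition 5.2.

## 6 Asymmetric distances

Let $r_k=\min_{|S|\le k}\max_{i\in A}d(i,S)$ be the optimum of the asymmetric $k$-center problem. This problem has an $O(\log^*n)$-approximation [19]. It cannot be approximated within $\log^*n-O(1)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$, even with positive distances [4]. We show that pNCP is equivalent to it up to constant factors. The upper bound follows the scheme used in [15] for symmetric distances.

**Lemma 6.1** *Given $Q$ with $|Q|\ge2$, one can find in polynomial time a set $S\subseteq Q$ with $|S|\le|Q|/2$ and $d(i,S)\le2f(Q)$ for every site $i$.*

**Proof:** Fix a backup center $j^+$ for each $j\in Q$, so that $d_{jj^+}\le f(Q)$. Choose a maximal family of pairwise disjoint pairs $\{j,j^+\}$, and let $S$ contain the element $j^+$ of each chosen pair.

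Let $\ell$ be the reference center of $i$. By maximality, $\{\ell,\ell^+\}$ meets a chosen pair $\{j,j^+\}$ in some site $w$. Then $d_{iw}\le f(Q)$ and $d_{wj^+}\le f(Q)$. Q.E.D.

**Proof of Theorem 2.1(c):** By Lemma 6.1, $r_{\lfloor p/2\rfloor}\le2z^*$. An $\alpha$-approximation for asymmetric $k$-center thus gives a set $S$ of at most $p/2$ sites with $d(i,S)\le2\alpha z^*$ for all $i$. Open each $s\in S$ and a site $s'\ne s$ minimizing $d_{ss'}$. Here $d_{ss'}\le z^*$, because $s$ reaches two distinct optimal centers within distance $z^*$. Complete the solution arbitrarily to $p$ centers.

Every site now reaches two distinct centers within distance $(2\alpha+1)z^*$, so this number bounds all backup distances. The cost is at most $(4\alpha+1)z^*$.

Conversely, take an asymmetric $k$-center instance with $k<n$, and let $\eta\le r_k$ be its smallest positive distance. Give each site a twin, at distance $\eta$ in both directions and with the same distances to and from the other sites. Set $p=2k$. Opening $k$ optimal centers and their twins gives $z^*\le r_k+\eta\le2r_k$.

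Apply Lemma 6.1 to the output of a $\rho$-approximation for pNCP, and replace twins by their originals. This gives at most $k$ centers with radius at most $4\rho r_k$. The lower bound of [4] excludes $\rho=o(\log^*n)$. Q.E.D.

## 7 An extension with failure probabilities

In [1, Section 6.2] the second leg of the trip is weighted by a common failure probability $q$. The cost of site $i$ becomes

$$d(i,Q)+q\,\min\{\beta_Q(j):j\in Q,\ d_{ij}=d(i,Q)\}.$$

In this section costs and $z^*$ refer to this objective, and $q$ is a fixed rational number. The rule for choosing centers three edges apart is borrowed from Khuller and Sussmann [14].

**Proposition 7.1** *On symmetric instances, the extension has a $(2+4q)$-approximation for every $0<q\le1$. If $0<q\le1/5$, it has no $(2+4q-\varepsilon)$-approximation for any fixed $\varepsilon>0$, unless P = NP.*

**Proof:** *The algorithm.* The optimum is one of the numbers $d_{ij}+qd_{jk}$. We run the following procedure for each such number $R$ and keep the best feasible output, so it suffices to analyze $R=z^*$. Let $Q^*$ be optimal. In $G_R$, every set $N[i]$ contains a center of $Q^*$.

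Call a component $L$ of $G_R$ *light* if it contains a site $c$ with

$$\max_{i\in L}d_{ic}+q\,d(c,A\setminus L)\le R,\tag{7}$$

where $d(c,\emptyset)=\infty$. If $Q^*$ has only one center in $L$, this center is the reference center of all sites of $L$ and its backup lies outside $L$. It therefore satisfies (7). So $Q^*$ has at least two centers in each component that is not light.

In each light component, open one site satisfying (7). In any other component $L$, start by opening an arbitrary site. While some site of $L$ is more than two edges away from the open sites, open one that is exactly three edges away from them. The sets $N[i]$ of the opened sites are disjoint, so we open at most $|Q^*\cap L|$ sites. If only one has been opened, also open one of its neighbors. At most $p$ centers are used in total, and we complete them arbitrarily to $p$.

Every site is within $2R$ of a center in its own component. In a component with at least two centers, all backup distances are at most $3R$. Indeed, this holds for the centers chosen in the components that are not light. A center added at the end is within $2R$ of an earlier one, and a site satisfying (7) is within $R$ of its whole component.

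Let $j$ be the reference center of $i$. If the component $L$ of $j$ has at least two centers, the cost of $i$ is at most $(2+3q)R$. Otherwise $j$ is the only center in $L$ and satisfies (7).

- If $i\in L$, use that the site outside $L$ nearest to $j$ has a center within $2R$ in its own component. This gives $\beta_Q(j)\le d(j,A\setminus L)+2R$, and the cost of $i$ is at most $(1+2q)R$.
- If $i\notin L$, then $d_{ij}\le2R$ and $i$ has a center other than $j$ within $2R$. This gives $\beta_Q(j)\le4R$, and the cost of $i$ is at most $(2+4q)R$.

*The lower bound.* Use set cover with $C=2$ and a rational $0<\eta\le1/10$. Take the set and element sites of Proposition 5.2, without $c$ and $c'$. Replace each element $u$ by two sites $u_1,u_2$, at distance 2 from each other, each having the distances of $u$ to the remaining sites.

For each element $u$ add two further sites $w_1,w_2$. Join $u_a$ to $w_a$ by an edge of length $2-\eta$ for $a=1,2$, and join $w_1$ to $w_2$ by an edge of length $1-3q$. Extend the distances by shortest paths, which leaves the earlier ones unchanged. Write $\Gamma_u=\{u_1,u_2,w_1,w_2\}$ and set $p=2k+|U|$.

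If $k$ sets cover $U$, open their $2k$ sites and the site $w_1$ of every $\Gamma_u$. Set and element sites have cost at most $1+q\eta$. Each $w_1$ has backup distance at most 3, so $w_1$ and $w_2$ have cost at most $(1-3q)+3q=1$. Hence $z^*\le1+\eta$.

Suppose that no $2k$ sets cover $U$, and let $|Q|=p$. If some $\Gamma_u$ contains no center, its site $w_1$ has cost at least $3-\eta\ge2+4q-\eta$.

Otherwise, the number of centers at set sites plus the number of groups $\Gamma_u$ with two or more centers is at most $2k$. Take the sets having a center, and one set containing $u$ for each of these groups. Some element $u$ is left uncovered. Then $\Gamma_u$ contains exactly one center, and all other centers are at distance at least 2 from $u_1,u_2$ and at least $4-\eta$ from $w_1,w_2$. By symmetry, the center in $\Gamma_u$ is $w_1$ or $u_1$.

- If it is $w_1$, then it is the only closest center to $u_1$. The cost of $u_1$ is at least $2-\eta+q(4-\eta)\ge2+4q-2\eta$.
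- If it is $u_1$, then it is the only closest center to $w_2$. The cost of $w_2$ is at least $(2-\eta)+(1-3q)+2q=3-q-\eta$, which is at least $2+4q-\eta$ because $q\le1/5$.

The ratio $(2+4q-2\eta)/(1+\eta)$ exceeds $2+4q-\varepsilon$ when $\eta$ is small enough. Q.E.D.

## 8 Conclusions

The NP-hardness of pNCP proved in [1] has been sharpened to exact approximation thresholds. Unless P = NP, they are 2 in the Euclidean plane and 3 for symmetric distances. For asymmetric distances the threshold is determined up to a constant factor, under the assumption in Theorem 2.1(c). Thus the plane is strictly easier than a general metric space for this problem.

Several questions remain open. The planar algorithm solves strips exactly, and this step has no direct analogue in three dimensions, where the best factor lies between 2 and 3. A planar 2-approximation with a practical running time would also be of interest. For symmetric instances with failure probability $q$, we have determined the threshold for $0<q\le1/5$ and for $q=1$, but not in between. Finally, Proposition 5.2 relies on the closest assignment rule, so the model without that rule, suggested in [1], needs a separate lower bound in general metric spaces.

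## References

[1] Albareda-Sambola M, Hinojosa Y, Marín A, Puerto J. When centers can fail: A close second opportunity. Computers and Operations Research 2015;62:145-156.

[2] Baker BS. Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM 1994;41:153-180.

[3] Bamas E, Li S, Rohwedder L. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

[4] Chuzhoy J, Guha S, Halperin E, Khanna S, Kortsarz G, Krauthgamer R, Naor J. Asymmetric k-center is log* n-hard to approximate. Journal of the ACM 2005;52:538-551.

[5] Dinur I, Steurer D. Analytical approach to parallel repetition. Proceedings of STOC 2014;624-633.

[6] Feder T, Greene DH. Optimal algorithms for approximate clustering. Proceedings of STOC 1988;434-444.

[7] Gaar E, Joosten S, Sinnl M. Investigating mixed-integer programming approaches for the p-α-closest-center problem. arXiv:2603.13214, 2026.

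[8] Garey MR, Johnson DS. The rectilinear Steiner tree problem is NP-complete. SIAM Journal on Applied Mathematics 1977;32:826-834.

[9] Gonzalez TF. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 1985;38:293-306.

[10] Hochbaum DS, Maass W. Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 1985;32:130-136.

[11] Hochbaum DS, Shmoys DB. A unified approach to approximation algorithms for bottleneck problems. Journal of the ACM 1986;33:533-550.

[12] Hunt HB III, Marathe MV, Radhakrishnan V, Ravi SS, Rosenkrantz DJ, Stearns RE. NC-approximation schemes for NP- and PSPACE-hard problems for geometric graphs. Journal of Algorithms 1998;26:238-274.

[13] Khuller S, Pless R, Sussmann YJ. Fault tolerant k-center problems. Theoretical Computer Science 2000;242:237-245.

[14] Khuller S, Sussmann YJ. The capacitated k-center problem. SIAM Journal on Discrete Mathematics 2000;13:403-418.

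[15] Kumar N, Raichel B. Fault tolerant clustering revisited. arXiv:1307.2520, 2013.

[16] Lin B, Ren X, Sun Y, Wang X. Constant approximating parameterized k-SetCover is W[2]-hard. arXiv:2202.04377, 2022.

[17] Londe MA, Andrade CE, Pessoa LS. An evolutionary approach for the p-next center problem. Expert Systems with Applications 2021;175:114728.

[18] López-Sánchez AD, Sánchez-Oro J, Hernández-Díaz AG. GRASP and VNS for solving the p-next center problem. Computers and Operations Research 2019;104:295-303.

[19] Panigrahy R, Vishwanathan S. An O(log* n) approximation algorithm for the asymmetric p-center problem. Journal of Algorithms 1998;27:259-268.

[20] Ristić D, Todosijević R, Urošević D. Exact solutions of some OR-Library test instances for the p-next center problem. Yugoslav Journal of Operations Research 2024;34:475-497.

[21] Tamassia R, Tollis IG. Planar grid embedding in linear time. IEEE Transactions on Circuits and Systems 1989;36:1230-1234.

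[22] Zhang Q, Su Z, Lü Z, Yang L. A weighting-based tabu search algorithm for the p-next center problem. Proceedings of IJCAI 2022.
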